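# CANDECOMP/PARAFAC: ANY SIZES OF DIVERGING GROUPS CAN OCCUR SIMULTANEOUSLY AT ALL RANKS R ≤ min(I, J, K)

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a real $I\times J\times K$ array has no best rank-$R$ approximation, the terms of a minimizing Candecomp/Parafac (CP) sequence diverge in groups. Counting nondiverging terms as groups of size one, the group sizes form a partition of $R$. We ask how the partitions obtained from one array at different ranks are related. We show that no relation exists for $R\le\min(I,J,K)$: if a partition is prescribed for every such $R$, then a nonempty open set of arrays has all of them at once. For ranks up to $n$, with $n(n+1)/2\le\min(I,J,K)$, the groups and the approximations of different ranks can also be made nearly orthogonal. We further determine how an array in three-way Jordan form reacts to Gaussian noise of size $\sigma\to0$. Except with probability $O(\sigma^{1/2})$, each block stays intact or loses exactly one component. For a single block of size $d\ge2$, both outcomes have limiting probability $1/2$, and a best rank-$d$ approximation exists with probability of exact order $\sigma^{(d-1)(d-2)/4}$.

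**Key words.** tensor decomposition, low-rank approximation, Candecomp, Parafac, diverging components, Jordan form, hyperbolic polynomial

**AMS subject classifications.** 15A18, 15A21, 15A69, 62H25

## 1. Introduction.

A Candecomp/Parafac (CP) decomposition with $R$ components writes a real $I\times J\times K$ array as $\sum_{r=1}^R\omega_r\,\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$, with vectors of length one. Let $S_R$ be the set of arrays that have such a decomposition. The least squares fit to a data array $\mathcal Z$ is the problem

$$\text{Minimize }\|\mathcal Z-\mathcal Y\|\quad\text{subject to}\quad\mathcal Y\in S_R.\tag{1.1}$$

The set $S_R$ need not be closed, and (1.1) may have no solution [4]. The problem

$$\text{Minimize }\|\mathcal Z-\mathcal Y\|\quad\text{subject to}\quad\mathcal Y\in\overline S_R\tag{1.2}$$

always has one. If no solution of (1.2) lies in $S_R$, then some weights $\omega_r$ are unbounded along every minimizing sequence of (1.1) [7]. The corresponding terms form groups whose sums stay bounded. In practice, groups are recognized by the *triple cosine*, which is the cosine of the angle between two rank-1 terms.

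Stegeman [12] describes the limit of such a sequence, for $R\le\min(I,J,K)$, by a sum of block terms with one block for each group. Let $\mathcal J_d$ be the $d\times d\times d$ array with ones in the positions $i+j+k=d-1$ and zeros elsewhere, where indices start at zero. After reversing the columns, its slices are $\mathbf I,\mathbf N,\dots,\mathbf N^{d-1}$, with $\mathbf N$ a nilpotent Jordan block. This is the canonical form of [4] for $d=2$ and, up to scaling, the generic form of [12] for $d=3$. See [13] for $d=4$ and the name *three-way Jordan form*.

We say that $\mathcal X$ has *pattern* $(d_1,\dots,d_m)$, a partition of $R$, if

$$\mathcal X=(\mathbf S,\mathbf T,\mathbf U)\cdot\operatorname{blockdiag}(\mathcal J_{d_1},\dots,\mathcal J_{d_m})\tag{1.3}$$

with $\mathbf S,\mathbf T,\mathbf U$ of full column rank $R$. Every sequence in $S_R$ converging to such an array has groups of exactly these sizes (Lemma 3.2). Pattern $(1,\dots,1)$ means that nothing diverges.

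The simulation study of [12] fits the same 100 random $10\times10\times10$ arrays with $R=5$ and with $R=6$. Divergence occurs at both ranks for 65 arrays, at neither for 16, only at $R=5$ for 5, and only at $R=6$ for 14. Since an analyst usually fits several ranks to one array, this raises a natural question. *Which sequences of patterns, one for each rank, occur with positive probability?* One might expect constraints. For instance, a large group might have to be built up gradually as $R$ grows, or might be unable to vanish in a single step.

The earlier work known to us does not answer this. Results on nonexistence concern one rank at a time. They include positive volume for $R=2$ [4] and the analysis of arrays with two slices [11], [14]. The limits of groups are studied in [12], [13], [16], where "almost all" refers to the boundary points rather than to the data. Best approximations of successive ranks are known not to be obtainable by deflation in general [15], [18], but this says nothing about their group sizes. Existence under small noise is guaranteed in [5] near well-conditioned arrays of rank $R$, which have no diverging groups.

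In this paper, we prove that every sequence of patterns for $R\le\min(I,J,K)$ occurs on an open set. In larger formats we obtain the same with nearly orthogonal groups. The main tool is an analysis of how the blocks in (1.3) split under perturbation, and it also gives a limit law for the group sizes under small noise. The form of our question is borrowed from the theorem that any nonincreasing convergence curve is possible for GMRES [6].

Section 2 states the three main results and gives the two constructions. The local theory on which they rest is collected in section 3. Section 4 works out two examples, and section 5 discusses scope and open questions. The longer proofs are in the appendix.

All arrays are real, and $\|\cdot\|$ is the Frobenius norm. We write $(\mathbf S,\mathbf T,\mathbf U)\cdot\mathcal G$ for multiplication of $\mathcal G$ by a matrix in each mode. Slices are frontal slices, so the mode-3 rank is the dimension of their span. A real polynomial is *hyperbolic* if all its roots are real. Positive constants $c,C$ may change from line to line.

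## 2. From Jordan forms to prescribed groups at all ranks.

Throughout, $\lambda^{(R)}$ denotes an arbitrary partition of $R$. Our first result also prescribes the errors of fit approximately.

**THEOREM 2.1.** *Let $2\le n\le\min(I,J,K)$, let $\lambda^{(1)},\dots,\lambda^{(n)}$ be given, and let $s_0>\dots>s_{n-1}>0$ and $\varepsilon>0$. There is a nonempty open set of $I\times J\times K$ arrays $\mathcal Z$ such that, for every $R\le n$, problem (1.2) has a unique solution $\mathcal X_R$, its pattern is $\lambda^{(R)}$, and*

$$\Big|\,\|\mathcal Z-\mathcal X_R\|^2-\sum_{k=R}^{n-1}s_k^2\,\Big|<\varepsilon .$$

In particular, any subset of $\{2,\dots,n\}$ is, on an open set of data, the set of ranks $R\le n$ at which (1.1) has no solution.

In our proof of Theorem 2.1, different groups are close to each other. The next result shows that this is not the cause of the phenomenon.

**THEOREM 2.2.** *Let $n\ge2$ with $n(n+1)/2\le\min(I,J,K)$, let $\lambda^{(1)},\dots,\lambda^{(n)}$ be given, and let $\varepsilon>0$. There is a nonempty open set of $I\times J\times K$ arrays $\mathcal Z$ such that, for every $R\le n$, problem (1.2) has a unique solution $\mathcal X_R$, its pattern is $\lambda^{(R)}$, and the following hold.*

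(a) *In every sequence in $S_R$ converging to $\mathcal X_R$, the absolute triple cosine tends to $1$ within a group, and to a limit below $\varepsilon$ between groups.*

(b) *$|\langle\mathcal X_R,\mathcal X_{R'}\rangle|<\varepsilon\|\mathcal X_R\|\|\mathcal X_{R'}\|$ for $R\ne R'\le n$.*

An array in $\overline S_R$ close to (1.3) has a pattern obtained by subdividing the blocks of (1.3); see Lemma 3.1. The third result says which subdivisions are produced by noise.

**THEOREM 2.3.** *Let $\mathcal X$ have pattern $(d_1,\dots,d_m)$ with some $d_j\ge2$, and let $R=\sum d_j$. Let $\mathcal Z=\mathcal X+\sigma\mathcal E$, where $\mathcal E$ has independent standard normal entries. As $\sigma\to0$, the solution of (1.2) behaves as follows.*

(a) *Let $A$ be a set of blocks of size at least two. The probability that each block in $A$ splits as $(d_j-1)+1$, while all other blocks stay intact, is $P_A+O(\sigma^{1/2})$. Here $P_A>0$ and $\sum_AP_A=1$. If only one block has size at least two, then both values of $P_A$ equal $1/2$.*

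(b) *The probability that block $j$ splits into $m_j$ groups, for $j=1,\dots,m$, is $O(\sigma^e)$ with $e=\sum_j(m_j-1)(m_j-2)/4$.*

(c) *The probability that (1.1) has a solution lies between two positive constants times $\sigma^{\sum_j(d_j-1)(d_j-2)/4}$.*

*Proof.* The proof is given in the appendix. ∎

The other two proofs use the notions of a *neutral* and a *regular* array from section 3.2. Roughly, an array is neutral if its approximations are at the threshold of splitting. It is regular if, in addition, the splittings at different ranks can be controlled independently.

### 2.1. All ranks up to min(I, J, K).

Let $\mathbf H_k$ be the matrix with ones in the positions $i+j=k$ and zeros elsewhere. Let $\mathcal Z_\gamma$ have slices

$$\gamma_0\mathbf H_0,\ \gamma_1\mathbf H_1,\ \dots,\ \gamma_{n-1}\mathbf H_{n-1},\tag{2.1}$$

followed by zero slices.

*Proof of Theorem 2.1.* Take $\gamma_k=s_k/\sqrt{k+1}$. The slices (2.1) are orthogonal with norms $s_k$, so the $s_k$ are the nonzero singular values of the mode-3 unfolding. Let $\mathcal X_R^0$ consist of the first $R$ slices, the others being set to zero. It has pattern $(R)$.

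For small $\kappa>0$, the array $\mathcal X_R^0$ is the truncated singular value decomposition of $\mathcal X_R^0+(1+\kappa)(\mathcal Z_\gamma-\mathcal X_R^0)$. By the Eckart–Young theorem, every $\mathcal Y$ of mode-3 rank at most $R$ satisfies

$$2(1+\kappa)\langle\mathcal Z_\gamma-\mathcal X_R^0,\mathcal Y-\mathcal X_R^0\rangle\le\|\mathcal Y-\mathcal X_R^0\|^2 .$$

Therefore

$$\|\mathcal Z_\gamma-\mathcal Y\|^2\ge\|\mathcal Z_\gamma-\mathcal X_R^0\|^2+\frac{\kappa}{1+\kappa}\|\mathcal Y-\mathcal X_R^0\|^2 .\tag{2.2}$$

Hence $\mathcal Z_\gamma$ is neutral for the ranks $2,\dots,n$, and its squared errors are $\sum_{k\ge R}s_k^2$. By Lemma 3.5, we may assume that it is regular, after an arbitrarily small change of the $s_k$.

For each $R$, choose a hyperbolic polynomial near $t^R$ with root multiplicities $\lambda^{(R)}$. Let $u_R$ be its vector of centered power sums, as in section 3.2. By regularity, $(\hat u_R)_{R=2}^n$ is a submersion at $\mathcal Z_\gamma$. So there is an array $\mathcal Z_1$, as close to $\mathcal Z_\gamma$ as we wish, with $\hat u_R(\mathcal Z_1)=u_R$ for all $R$. Then $\hat{\mathcal Y}_R(\mathcal Z_1)$ lies in $\overline S_R$. It is the unique solution of (1.2) for $\mathcal Z_1$, and it has pattern $\lambda^{(R)}$. By continuity of the Hessian, $\mathcal Z_1$ is neutral.

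We keep the same charts at $\mathcal Z_1$. The centered power sums of the new, smaller blocks are unchanged by a translation of all roots. Hence they are functions of the old coordinates $u$, and these functions form a submersion. It follows that $\mathcal Z_1$ is regular. Corollary 3.4 gives the open set, and the statement on the errors follows from continuity of the distance to $\overline S_R$. ∎

### 2.2. Nearly orthogonal groups.

For Theorem 2.2 we place the intended approximations on disjoint sets of coordinates. We first make them tie with finitely many competitors, and then break all ties in their favor.

*Proof of Theorem 2.2.* Let $N=n(n+1)/2$. Split the first $N$ indices into *families* $F_1,\dots,F_n$ with $|F_R|=R$, and split $F_R$ into blocks with sizes $\lambda^{(R)}$. Let $\kappa(a)\ge0$ be the position of index $a$ in its block. Call two indices *linked* if they lie in the same family but in different blocks.

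Let $\mathbf B_a$ be the matrix $\mathbf H_{\kappa(a)}/\sqrt{\kappa(a)+1}$, placed in the diagonal block belonging to $a$. Let $\mathcal W_R$ have slice $\mathbf B_a$ for $a\in F_R$, and zero slices otherwise. It has pattern $\lambda^{(R)}$. All matrices and arrays are padded with zeros to the required size.

*Step 1: a score for sets of indices.* Let $\boldsymbol\Omega$ have ones at linked pairs and zeros elsewhere. For small $\delta>0$, put $\mathbf P=(\mathbf I+\delta\boldsymbol\Omega)^{1/2}$ and $\mathbf L_a=\mathbf P\mathbf B_a\mathbf P$. The Gram matrix of the $\mathbf L_a$ is $\mathbf G=\mathbf I+\delta^2\mathbf G'$, where

$$g'_{ab}=\sqrt{(\kappa(a)+1)(\kappa(b)+1)}\quad\text{for linked }a,b,$$

and $g'_{ab}=0$ otherwise. Let $L$ be the span of all $\mathbf L_a$, and $L_A$ the span of those with $a\in A$. We write $\Pi_V$ for the orthogonal projector onto a space $V$ of matrices.

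Let $\eta=1/(2n^2)$. Define a self-adjoint operator $Q$, vanishing on $L^\perp$, by $\langle\mathbf L_a,Q\mathbf L_b\rangle=q_{ab}$, where

$$q_{aa}=\kappa(a)-\eta R\quad(a\in F_R),\qquad q_{ab}=-\frac1{2\delta^2g'_{ab}}\quad(a,b\text{ linked}),$$

and the other $q_{ab}$ are zero.

Call $A$ *initial* if it meets each block in an initial segment. The score $w(A)=\operatorname{tr}(\Pi_{L_A}Q)$ equals $\operatorname{tr}(\mathbf G_A^{-1}\mathbf q_A)$, in terms of principal submatrices. We have $\mathbf G_A^{-1}=\mathbf I-\delta^2\mathbf G_A'+O(\delta^4)$. For initial $A$, the numbers $\kappa(a)$ count the pairs within a block, and each linked pair contributes one. Thus

$$w(A)=\sum_{R'=1}^n\left[\binom{|A\cap F_{R'}|}{2}-\eta R'|A\cap F_{R'}|\right]+O(\delta^2).\tag{2.3}$$

Consider initial sets of size $R$. The main term of (2.3) equals $\binom R2-\eta R^2$ for $A=F_R$. It is smaller for a subset of a larger family. It is at most $\binom R2-1$ for a set that meets two families. So for small $\delta$, which we now fix, $F_R$ is the unique maximizer of $w$ among initial sets of size $R$, for every $R\le n$.

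*Step 2: the array.* The matrices $\mathbf E_a=\sum_b(\mathbf G^{-1/2})_{ab}\mathbf L_b$ form an orthonormal basis of $L$. For small $\theta\ge0$, let $\mathcal Z^\theta$ have slices $(\mathrm{Id}+\theta Q)^{1/2}\mathbf E_a$. Nothing above couples different families. Hence $\mathcal Z^\theta=\sum_R\mathcal X_R^\theta$, where $\mathcal X_R^\theta$ is supported on $F_R\times F_R\times F_R$ and its slices span $L_{F_R}$. In particular, $\mathcal X_R^\theta$ has pattern $\lambda^{(R)}$.

If the slices of $\mathcal Y$ span $V$ and $\dim V\le R$, then

$$\|\mathcal Z^\theta-\mathcal Y\|^2\ge\|\mathcal Z^\theta\|^2-\operatorname{tr}(\Pi_V\Pi_L)-\theta\operatorname{tr}(\Pi_VQ)\ge\|\mathcal Z^\theta\|^2-R-\theta\operatorname{tr}(\Pi_VQ).\tag{2.4}$$

Equality holds throughout for $\mathcal Y=\mathcal X_R^\theta$.

*Step 3: the solutions for $\theta=0$.* By (2.4), a solution of (1.2) for $\mathcal Z^0$ arises by projecting the slices onto a subspace $V\subseteq L$ of dimension $R$. Its mode-1 rank is at most $R$. We claim that $V=L_A$ for an initial set $A$.

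The nonsingular matrix $\mathbf P$ does not affect this claim, so we omit it. Let $\mathfrak A$ be the product of the algebras $\mathbb R[t]/(t^d)$, one for each block. The matrices in $L$ are the bilinear forms $(f,g)\mapsto\phi(fg)$ with $\phi\in\mathfrak A^*$. The column space of such a matrix is $\mathfrak A\phi$. Viewing $V$ as a subspace of $\mathfrak A^*$, the mode-1 rank is therefore $\dim\mathfrak AV$. Since $V\subseteq\mathfrak AV$, we get $\mathfrak AV=V$. So $V$ is the annihilator of an ideal of $\mathfrak A$. Every ideal is a product of ideals $(t^l)$, which proves the claim.

*Step 4: the solutions for small $\theta>0$.* Let $\mathcal Y$ be near $\mathcal X_R^\theta$, with all mode ranks at most $R$. In each mode, its entries with index outside $F_R$ are linear combinations of those with index in $F_R$, and the coefficients are $O(\|\mathcal Y-\mathcal X_R^\theta\|)$. So the entries with all three indices outside $F_R$ are of third order. The residual $\mathcal Z^\theta-\mathcal X_R^\theta$ is supported on these entries. Consequently,

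$$\|\mathcal Z^\theta-\mathcal Y\|^2\ge\|\mathcal Z^\theta-\mathcal X_R^\theta\|^2+\tfrac12\|\mathcal Y-\mathcal X_R^\theta\|^2\tag{2.5}$$

for such $\mathcal Y$, in a neighborhood of $\mathcal X_R^0$ that does not depend on small $\theta$.

Take solutions $\mathcal Y^\theta$ of (1.2) along a sequence $\theta\downarrow0$, and pass to a convergent subsequence. The limit solves (1.2) for $\mathcal Z^0$. By Step 3, the slice spaces $V^\theta$ converge to some $L_A$ with $A$ initial and $|A|=R$. Comparison with $\mathcal X_R^\theta$ in (2.4) gives $\operatorname{tr}(\Pi_{V^\theta}Q)\ge w(F_R)$. Hence $w(A)\ge w(F_R)$, and $A=F_R$ by Step 1. So $\mathcal Y^\theta\to\mathcal X_R^0$, and (2.5) forces $\mathcal Y^\theta=\mathcal X_R^\theta$ eventually. Thus, for all small $\theta>0$ and all $R\le n$, the unique solution is $\mathcal X_R^\theta$.

*Step 5: passing to an open set.* By (2.5), $\mathcal Z^\theta$ is neutral. Tangent vectors at $\mathcal X_R^\theta$ are supported on entries with at least two indices in $F_R$. The tangent spaces for different $R$ are therefore orthogonal, and $\mathcal Z^\theta$ is regular. Corollary 3.4 gives an open set with the prescribed patterns.

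By taking first $\delta$, then $\theta$, and then this open set sufficiently small, all $\mathcal X_R$ are as close to $\mathcal W_R$ as we wish. The $\mathcal W_R$ are mutually orthogonal, which gives (b). At $\mathcal W_R$, the limiting directions of different groups lie on disjoint coordinates, as one sees by approximating each block separately. These directions vary continuously by Lemmas 3.1(b) and 3.2(c), which gives (a). ∎

## 3. Theoretical results.

We first describe $\overline S_R$ near an array that has a pattern, and then study the nearest point problem in this description. We assume $R\ge2$, since the only pattern for $R=1$ is $(1)$.

### 3.1. Results on arrays near a Jordan form.

For a monic real polynomial $p$ of degree $R$, let $\phi_p(f)$ be the sum of the residues of $f/p$. This functional vanishes on multiples of $p$. For $\deg f<R$, it gives the coefficient of $t^{R-1}$ in $f$.

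Let $\mathcal G_p$ be the $R\times R\times R$ array with entries $\phi_p(t^{i+j+k})$. They are polynomials in the coefficients of $p$. The slices of $\mathcal G_p$ are $\mathbf G_p\mathbf C_p^k$, where $\mathbf G_p$ is nonsingular and $\mathbf C_p$ is the companion matrix. If $p$ has simple real roots $x_r$, then

$$\mathcal G_p=\sum_{r=1}^R\frac{\mathbf v(x_r)\circ\mathbf v(x_r)\circ\mathbf v(x_r)}{p'(x_r)},\qquad\mathbf v(x)=(1,x,\dots,x^{R-1})^T.\tag{3.1}$$

Suppose $p=\prod_j(t-c_j)^{d_j}$ with distinct real $c_j$. The residue of $fgh/p$ at $c_j$ is the trilinear form $\mathcal J_{d_j}$, evaluated on the first $d_j$ Taylor coefficients of $f$, $g$ and $h(t-c_j)^{d_j}/p$. By Hermite interpolation, these coefficients for all $j$ are coordinates on the polynomials of degree below $R$. So the arrays with pattern $(d_1,\dots,d_m)$ are exactly the arrays $(\mathbf S,\mathbf T,\mathbf U)\cdot\mathcal G_p$ with such a $p$ and matrices of full column rank.

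The next lemma combines Strassen's commutation relations [17], [9] with the standard deformation of a matrix that has a cyclic vector [1]. We include a proof because we need the real form.

**LEMMA 3.1.** *Let $\mathcal X=(\mathbf S_0,\mathbf T_0,\mathbf U_0)\cdot\mathcal G_{p_0}$, with matrices of full column rank and $p_0$ hyperbolic. Then $\mathcal X$ has an open neighborhood $\mathscr N$ with the following properties.*

(a) *The arrays in $\mathscr N$ of the form $(\mathbf S,\mathbf T,\mathbf U)\cdot\mathcal G_p$ constitute an analytic submanifold $M$.*

(b) *There are analytic maps $\mathbf S,\mathbf T,\mathbf U,\pi$ on $M$, equal to $\mathbf S_0,\mathbf T_0,\mathbf U_0,p_0$ at $\mathcal X$, such that the matrices have full column rank and*
$$\mathcal Y=(\mathbf S(\mathcal Y),\mathbf T(\mathcal Y),\mathbf U(\mathcal Y))\cdot\mathcal G_{\pi(\mathcal Y)}.$$
*The map $\pi$ is a submersion, and $\pi((\mathbf S_0,\mathbf T_0,\mathbf U_0)\cdot\mathcal G_p)=p$ for $p$ near $p_0$.*

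(c) *An array $\mathcal Y\in\mathscr N$ lies in $\overline S_R$ if and only if $\mathcal Y\in M$ and $\pi(\mathcal Y)$ is hyperbolic. It lies in $S_R$ if and only if, in addition, the roots are simple.*

*Proof.* After nonsingular transformations of the modes, $\mathcal X$ is $\mathcal G_{p_0}$ bordered by zeros. For $\mathcal Y$ near $\mathcal X$, let $\mathcal Y^c$ be its leading $R\times R\times R$ corner, with slices $\mathbf Y_k$. Put $\mathbf C=\mathbf Y_0^{-1}\mathbf Y_1$, and let $\pi(\mathcal Y)$ be its characteristic polynomial. The matrix $\mathbf K=[\mathbf e_0\,|\,\mathbf C\mathbf e_0\,|\dots|\,\mathbf C^{R-1}\mathbf e_0]$ is near $\mathbf I$, and $\mathbf C=\mathbf K\mathbf C_\pi\mathbf K^{-1}$.

Define $M$ by requiring that all mode ranks are at most $R$ and that all $\mathbf Y_0^{-1}\mathbf Y_k$ commute with $\mathbf C$. These conditions are closed. The first says that

$$\mathcal Y=\left(\begin{bmatrix}\mathbf I\\ \boldsymbol\alpha_1\end{bmatrix},\begin{bmatrix}\mathbf I\\ \boldsymbol\alpha_2\end{bmatrix},\begin{bmatrix}\mathbf I\\ \boldsymbol\alpha_3\end{bmatrix}\right)\cdot\mathcal Y^c .$$

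The second says that $\mathbf Y_k=\mathbf Y_0\,q_k(\mathbf C)$ with $\deg q_k<R$, where $q_0=1$ and $q_1=t$.

The parameters $\boldsymbol\alpha_1,\boldsymbol\alpha_2,\boldsymbol\alpha_3,\mathbf Y_0,\mathbf Y_1,q_2,\dots,q_{R-1}$ are free. They are recovered from $\mathcal Y$ by analytic maps defined on a full neighborhood of $\mathcal X$: the $\boldsymbol\alpha_i$ by linear least squares, and the coefficients of $q_k$ as $\mathbf K^{-1}\mathbf Y_0^{-1}\mathbf Y_k\mathbf e_0$. So $M$ is an analytic submanifold. The identity

$$\mathbf Y_k=(\mathbf Y_0\mathbf K\mathbf G_\pi^{-1})\,\mathbf G_\pi\,q_k(\mathbf C_\pi)\,\mathbf K^{-1}$$

gives the representation in (b). Conversely, any $(\mathbf S,\mathbf T,\mathbf U)\cdot\mathcal G_p$ near $\mathcal X$ satisfies both conditions, because its matrices $\mathbf Y_0^{-1}\mathbf Y_k$ are simultaneously similar to rational functions of $\mathbf C_p$. The bordered array $\mathcal G_p$ is mapped to $p$, so $\pi$ is a submersion near $\mathcal X$. This proves (a) and (b).

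If $\mathcal Y\in S_R\cap\mathscr N$, the matrices $\mathbf Y_0^{-1}\mathbf Y_k$ are simultaneously diagonalizable over $\mathbb R$. Hence $\mathcal Y\in M$. Since $\mathbf C$ has a cyclic vector, its eigenvalues are real and simple. Taking limits gives the necessity in (c). Sufficiency follows from (3.1), because every hyperbolic polynomial is a limit of polynomials with simple real roots. ∎

We call the data in (b) a *chart*. It also serves as a chart at the other points of $M\cap\overline S_R$.

**LEMMA 3.2.** *Let $\mathcal X$ be as in Lemma 3.1, with $p_0=\prod_j(t-c_j)^{d_j}$ and distinct $c_j$. Let a sequence in $S_R$ converge to $\mathcal X$. Eventually its members have unique CP decompositions with $R$ terms, and the terms fall into groups $D_j$ of sizes $d_j$ such that:*

(a) *the sum over $D_j$ converges;*

(b) *the norm of the sum over any nonempty proper subset of $D_j$ tends to infinity;*

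(c) *the direction of each term in $D_j$ converges, up to sign, to that of $\mathbf S_0\mathbf v(c_j)\circ\mathbf T_0\mathbf v(c_j)\circ\mathbf U_0\mathbf v(c_j)$.*

*In particular, $\mathcal X$ has only one pattern.*

*Proof.* By Lemma 3.1, the members are eventually $(\mathbf S,\mathbf T,\mathbf U)\cdot\mathcal G_p$, with converging matrices and with $p\to p_0$ having simple real roots $x_r$. Formula (3.1) gives a CP decomposition whose component matrices have full column rank. It is therefore unique [8].

Let $D_j$ index the roots that tend to $c_j$. Then (c) is immediate, and the limiting directions for different $j$ are distinct. The sum over $D_j$ is given by contour integrals around $c_j$, which proves (a).

Let $D$ be a nonempty proper subset of $D_j$, and put $\phi_D(f)=\sum_{r\in D}f(x_r)/p'(x_r)$. Suppose that the sum over $D$ is bounded along a subsequence. Then we may assume that $\phi_D$ converges on polynomials of degree below $R$. Now $\phi_D$ vanishes on multiples of $\prod_{r\in D}(t-x_r)$, and $\phi_p-\phi_D$ vanishes on multiples of $\prod_{r\notin D}(t-x_r)$. The limits of both products divide $f=p_0/(t-c_j)$. Hence $\phi_{p_0}(f)=0$. But $f$ is monic of degree $R-1$, so $\phi_{p_0}(f)=1$. This contradiction proves (b). ∎

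### 3.2. Results on the splitting of blocks.

A monic polynomial near $p_0$ factors analytically as $\prod_jp_j$, with $p_j$ near $(t-c_j)^{d_j}$. For $2\le k\le d_j$, let $u_{jk}$ be the $k$th power sum of the roots of $p_j$, after subtraction of their mean. By Newton's identities, the means and the $u_{jk}$ are analytic coordinates.

Hyperbolicity depends only on $u=(u_{jk})$, and we call $u$ *admissible* if it holds. For admissible $u$,

$$u_{j2}\ge0,\qquad|u_{jk}|\le u_{j2}^{k/2},\tag{3.2}$$

and block $j$ is intact exactly when $u_{j2}=0$. Through $\pi$, we regard $u$ as part of a coordinate system $(w,u)$ on $M$.

Fix a finite set of ranks. We call $\mathcal Z_0$ **neutral** if the following hold at each of these ranks:

- problem (1.2) has a unique solution $\mathcal X_R$, and this solution has a pattern;
- the function $\|\mathcal Z_0-\mathcal Y\|^2$ on $M$ has zero gradient and positive definite Hessian at $\mathcal X_R$.

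For $\mathcal Z$ near a neutral $\mathcal Z_0$, the implicit function theorem gives a unique nearest point $\hat{\mathcal Y}_R(\mathcal Z)$ on $M$ near $\mathcal X_R$. It is analytic in $\mathcal Z$. Its derivative at $\mathcal Z_0$ is the orthogonal projection onto the tangent space, followed by an automorphism of that space. Let $\hat u_R(\mathcal Z)$ be its $u$-coordinates, and let $\Lambda_R$ be the derivative of $\hat u_R$ at $\mathcal Z_0$. Then $\Lambda_R$ is onto, and it vanishes on the normal space of $M$. We call $\mathcal Z_0$ **regular** if it is neutral and the joint map $\Lambda=(\Lambda_R)_R$ is onto.

By compactness, all solutions of (1.2) for $\mathcal Z$ near $\mathcal Z_0$ are near $\mathcal X_R$. Minimize $\|\mathcal Z-\mathcal Y\|^2$ over $w$, and add the results over the ranks. This gives an analytic function $F(u,\mathcal Z)$, where $u$ now collects the blocks at all ranks considered. It is uniformly strongly convex in $u$. The solutions of (1.2) correspond to its minimizers over the admissible $u$ near zero. With $\rho=\|\mathcal Z-\mathcal Z_0\|$ and $z=\Lambda(\mathcal Z-\mathcal Z_0)$, we have

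$$\nabla_uF(u,\mathcal Z)=\Psi(u-z)+O(\|u\|^2+\rho^2),\tag{3.3}$$

where $\Psi$ is positive definite.

By (3.2), the admissible set looks to first order like the convex cone

$$\{u:\ u_{j2}\ge0,\ u_{jk}=0\text{ for }k\ge3\}.$$

Replacing a constraint set by its tangent cone is classical [3]. However, it does not determine the multiplicities of the roots, so a second step will be needed.

Let $\bar u(z)$ be the projection of $z$ onto this cone in the norm given by $\Psi$, and put $\bar g(z)=\Psi(\bar u(z)-z)$. Both maps are Lipschitz. They are characterized by $z=\bar u-\Psi^{-1}\bar g$, together with

$$\bar u_{j2}\ge0,\qquad\bar g_{j2}\ge0,\qquad\bar u_{j2}\,\bar g_{j2}=0,\qquad\bar u_{jk}=0\ \ (k\ge3).\tag{3.4}$$

Here and below, $j$ ranges over blocks of size at least two.

For a set $A$ of such blocks, let $\mathscr K_A$ be the set of $z$ for which all the numbers

$$\bar u_{j2}\ \ (j\in A),\qquad\bar g_{j2}\ \ (j\notin A),\qquad|\bar g_{j3}|\ \ (j\in A,\ d_j\ge3)\tag{3.5}$$

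are positive. The least of them is the *margin* of $z$.

For fixed $A$, restrict $\bar u$ to the coordinates $(j,2)$ with $j\in A$, and $\bar g$ to the remaining coordinates. Since $\Psi$ is positive definite, $(\bar u,\bar g)\mapsto\bar u-\Psi^{-1}\bar g$ is then a linear bijection. So the $\mathscr K_A$ are disjoint nonempty open cones that cover everything outside finitely many hyperplanes. On $\mathscr K_A$, the numbers (3.5) are absolute values of nonzero linear forms in $z$.

**LEMMA 3.3.** *Let $\mathcal Z_0$ be regular. There are constants $\rho_0,C_0>0$ with the following property. Suppose $\rho\le\rho_0$, and $z\in\mathscr K_A$ has margin greater than $C_0\rho^{3/2}$. Then, in every solution of (1.2) at the ranks considered, the blocks in $A$ split as $(d_j-1)+1$ and all other blocks stay intact.*

*Proof.* The proof is given in the appendix. ∎

**COROLLARY 3.4.** *Every neighborhood of a regular array $\mathcal Z_0$ contains a nonempty open set on which the solutions of (1.2) are unique, at rank one and at the ranks considered, and have the same patterns as for $\mathcal Z_0$.*

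*Proof.* Apply Lemma 3.3 with $A=\emptyset$. Its hypothesis is an open condition. It holds for $\mathcal Z_0+\tau\mathcal E$ whenever $\Lambda\mathcal E\in\mathscr K_\emptyset$ and $\tau>0$ is small. If all blocks have size one, a full neighborhood of $\mathcal Z_0$ keeps the patterns.

The distance to a closed set is differentiable almost everywhere, and the nearest point is unique where it is differentiable; see, e.g., [10, section 2]. So the arrays with several solutions form a semialgebraic set of measure zero. Such a set is nowhere dense, and we remove its closure. ∎

**LEMMA 3.5.** *For an open dense set of vectors $s_0>\dots>s_{n-1}>0$, the array (2.1) with $\gamma_k=s_k/\sqrt{k+1}$ is regular for the ranks $2,\dots,n$.*

*Proof.* The proof is given in the appendix. ∎

## 4. Some examples.

*Example I.* Consider the $3\times3\times3$ array

$$\mathcal Z_0=\left[\begin{array}{ccc|ccc|ccc}6&0&0&0&2&0&0&0&1\\0&0&0&2&0&0&0&1&0\\0&0&0&0&0&0&1&0&0\end{array}\right].$$

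This is (2.1) with $\gamma=(6,2,1)$. Its squared errors at ranks $1,2,3$ are $11,3,0$. We check regularity with the test entries from the proof of Lemma 3.5.

For $R=2$, the test array is itself tangent to $M$ and spans the orthogonal complement of $\ker du$ there. So $\Lambda_2$ does not vanish on it, because the Hessian is positive definite. For $R=3$, only weight two needs checking. Using the symmetry of the first two modes and eliminating the mode-3 coefficient, the least squares problem for $\Phi_2$ is to minimize

$$24a^2+8(1+a)^2+(1+2a)^2 .$$

This gives $a=-5/18$, and the test entry is $1+2a=4/9\ne0$.

Hence all six combinations of a pattern for $R=2$ and a pattern for $R=3$ occur on open sets arbitrarily close to $\mathcal Z_0$. In one of them, a best rank-2 approximation exists while all three components diverge at rank 3. In another, both components diverge at rank 2 while a best rank-3 approximation exists.

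For the $10\times10\times10$ format used in [12], Theorem 2.1 gives all $7\cdot11=77$ combinations for $R=5,6$. It gives all $960{,}498{,}000$ sequences for $R\le10$.

*Example II.* The limit computed in Example II of [12] has pattern $(3,2,1)$. Add Gaussian noise of size $\sigma$ to that limit, and fit $R=6$ components. By Theorem 2.3, the patterns with positive limiting probability are exactly

$$(3,2,1),\qquad(3,1,1,1),\qquad(2,2,1,1),\qquad(2,1,1,1,1).$$

A best rank-6 approximation exists with probability of order $\sigma^{1/2}$. For a single block $\mathcal J_6$, that probability is of order $\sigma^5$, and nearly all of the mass is shared equally by $(6)$ and $(5,1)$.

## 5. Discussion.

We have shown that, for $R\le\min(I,J,K)$, the group sizes at some ranks place no restriction on those at the others, even after discarding a set of data of measure zero. In particular, the first rank at which divergence appears is not in general an upper limit for the ranks that have a best CP approximation. Also, a method that fits block terms as in [12] needs blocks of every size if it is to work for almost all data. By Theorem 2.3, small noise does not usually break a large block into small ones.

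The open sets in Theorems 2.1 and 2.2 may be very small. Our results do not estimate the frequencies of the patterns for data that consist of pure noise, and they do not conflict with the rarity of large groups in the simulations of [12]. They also concern globally optimal solutions, which a CP algorithm need not find.

Three questions remain open. We do not know whether the dimension $n(n+1)/2$ in Theorem 2.2 can be reduced substantially. The bound in Theorem 2.3(b) is attained for complete splitting and for the outcomes in (a), but we have not determined the exact order for every pattern. Finally, our charts require $R\le\min(I,J,K)$, and relations between the patterns at larger ranks are not excluded.

## Appendix. Proofs.

*Proof of Lemma 3.3.* Let $u$ be an admissible minimizer of $F(\cdot,\mathcal Z)$, and let $g=\nabla_uF(u,\mathcal Z)$. Implied constants do not depend on $C_0$. Comparison with $u=0$, strong convexity and (3.3) give $u=O(\rho)$ and $g=O(\rho)$. By (3.2), $u_{jk}=O(\rho^{3/2})$ for $k\ge3$.

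If $u_{j2}>0$, we may dilate the centered roots of block $j$ in both directions. Stationarity gives $\sum_kk\,u_{jk}g_{jk}=0$, and hence

$$g_{j2}=O(\rho^{3/2})\qquad\text{whenever }u_{j2}>0.\tag{A.1}$$

If $u_{j2}=0$, separating the roots slightly shows that $g_{j2}\ge0$.

Set the $u_{jk}$ with $k\ge3$ to zero, and also the $g_{j2}$ with $u_{j2}>0$. The resulting pair satisfies (3.4) exactly. By (3.3), it belongs to a vector $z'=z+O(\rho^{3/2})$. Lipschitz continuity yields

$$u=\bar u(z)+O(\rho^{3/2}),\qquad g=\bar g(z)+O(\rho^{3/2}).$$

Take $C_0$ large. For $j\notin A$, the value of $g_{j2}$ is then incompatible with (A.1), so block $j$ is intact. For $j\in A$, we get $\tau=u_{j2}>0$, which settles the case $d_j=2$.

Now let $j\in A$ and $d=d_j\ge3$. Then $|g_{j3}|\ge\frac12C_0\rho^{3/2}$. With all other blocks fixed, the centered roots $y_1,\dots,y_d$ minimize $F$ on the sphere $\sum y_i=0$, $\sum y_i^2=\tau$. By Lagrange's rule, they are zeros of a polynomial

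$$\alpha+\beta y+\sum_{k=3}^dk\,g_{jk}\,y^{k-1}.$$

On $|y|\le\sqrt\tau$, its second derivative is $6g_{j3}+O(\rho^{3/2})$, which has constant sign for large $C_0$. So the $y_i$ take exactly two values, say with multiplicities $a$ and $d-a$. A direct calculation gives

$$\Big|\sum_iy_i^3\Big|=\tau^{3/2}\,\frac{|d-2a|}{\sqrt{d\,a(d-a)}}.\tag{A.2}$$

The right side is largest precisely for $a\in\{1,d-1\}$; compare the classical bound on sample skewness [19] and the more general results of [2].

Suppose that $2\le a\le d-2$. Replace $y$ by the point $y'$ on the same sphere that has multiplicities $(1,d-1)$ and satisfies $g_{j3}\sum y_i'^3<0$. Since $\tau=O(\rho)$, the change in $F$ is

$$g_{j3}\Big(\sum_iy_i'^3-\sum_iy_i^3\Big)+O(\rho\tau^2+\tau^3)\le-c\,|g_{j3}|\tau^{3/2}+C\rho^{3/2}\tau^{3/2}.$$

This is negative for large $C_0$, which contradicts minimality. ∎

*Proof of Lemma 3.5.* Neutrality was shown in (2.2). For each rank $R$, we use the following $R-1$ *test entries*:

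$$(R-1,\,j,\,R-1)\quad(2\le j\le R-1),\qquad(R-1,\,R-1,\,R-2).\tag{A.3}$$

Let $R'<R$. A tangent vector at $\mathcal X_{R'}^0$ vanishes at every entry that has two indices at least $R'$. Hence $\Lambda_{R'}$ vanishes on the unit arrays at the entries (A.3). So the restriction of $\Lambda$ to all test entries is block triangular. It suffices to show that, for each $R$, the determinant $\Delta_R(\gamma)$ of $\Lambda_R$ on the entries (A.3) is nonzero for generic $\gamma$.

Let $\Gamma$ multiply slice $k$ by $\gamma_k$ for $k<R$, and leave the other slices unchanged. Then $\mathcal X_R^0=\Gamma\mathcal X^*$, where $\mathcal X^*$ has slices $\mathbf H_0,\dots,\mathbf H_{R-1}$. We fix a chart at $\mathcal X^*$ and transport it by $\Gamma$. In this chart, the Hessian of the objective and its mixed derivative with respect to $\mathcal Z$ are polynomial in $\gamma$. So $\Delta_R$ is a rational function, defined wherever the Hessian is nonsingular. It is enough to show that it does not vanish identically on the set

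$$\gamma_0,\dots,\gamma_{R-1}\ne0,\qquad\gamma_R=\dots=\gamma_{n-1}=0.$$

There the residual is zero, and the derivative of $\hat{\mathcal Y}_R$ is the orthogonal projection onto the tangent space.

Give entry $(i,i',k)$ the *weight* $i+i'-k$, and call the leading $R\times R\times R$ part the *corner*. With its slices in reverse order, $\mathcal G_p$ has entries $h_{i+i'-k}$, where $\sum_lh_lt^l=1/(t^Rp(1/t))$ and $h_l=0$ for $l<0$. The numbers $h_1,\dots,h_R$ are coordinates for $p$. At $p=t^R$, the other $h_l$ have zero derivative. So the derivative with respect to $h_j$ is the array $\mathcal V_j$ with ones at the corner entries of weight $j$.

Let $\mathscr O$ be the tangent space at $\mathcal X^*$ to the arrays obtained by nonsingular transformations of the modes. By Lemma 3.1, the tangent space of $M$ is $\mathscr O+\operatorname{span}(\mathcal V_1,\dots,\mathcal V_R)$. We have $\mathcal V_1\in\mathscr O$, since it comes from translating the root of $t^R$. The differential $du$ vanishes on $\mathscr O$, since transformations preserve the pattern. For $j\ge2$, it maps $\mathcal V_j$ to $j$ times the unit vector of the $j$th power sum. Hence $\ker du=\mathscr O$.

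The space $\mathscr O$ is spanned by the arrays obtained by copying one row, column or frontal slice of $\mathcal X^*$ to some position in the same mode. Each has a single weight, and lies entirely inside or entirely outside the corner. The part $\mathscr O_j$ of weight $j\ge2$ inside the corner consists of the arrays with entries

$$a(i)+b(i')+c(k)\qquad(i+i'-k=j),\tag{A.4}$$

where $a(i)=b(i)=0$ for $i<j$, and $c(k)=0$ for $k\ge R-j$.

Let $\Phi_j$ be the shortest array in $\Gamma(\mathcal V_j+\mathscr O_j)$. It has weight $j$ and is orthogonal to $\Gamma\mathscr O$. The $\Phi_j$ are mutually orthogonal, so the $j$th component of $\Lambda_R\mathcal E$ is

$$j\,\langle\mathcal E,\Phi_j\rangle/\|\Phi_j\|^2 .$$

The entries (A.3) have weights $2,\dots,R$. Thus the matrix defining $\Delta_R$ is diagonal. It remains to show, separately for each $j$, that the test entry of $\Phi_j$ is not identically zero as a function of $\gamma$. For $j=R$ this is clear, since $\mathscr O_R=0$.

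Let $2\le j\le R-1$. We claim that an element of $\mathscr O_j$ is zero if it vanishes on the slices $k\le R-1-j$. Indeed, for $l=j,\dots,R-1$ we then have

$$a(i)+b(l-i)+c(l-j)=0\qquad(0\le i\le l).$$

Use induction on $l$. Taking $i=1$ gives $c(l-j)=0$, since $a(1)=b(l-1)=0$. Taking $i=0$ and $i=l$ then gives $b(l)=a(l)=0$. This proves the claim.

Choose $\gamma_k=1$ for $k\le R-1-j$, and $\gamma_k=\epsilon$ for $R-j\le k\le R-1$. Let $\mathcal V_j'$ be the part of $\mathcal V_j$ in the latter slices. By (A.4), $\mathcal V_j-\mathcal V_j'\in\mathscr O_j$. So $\Phi_j=\Gamma(\mathcal V_j'+\mathcal U)$ for some $\mathcal U\in\mathscr O_j$, and

$$\|\Phi_j\|\le\|\Gamma\mathcal V_j'\|=O(\epsilon).$$

On the slices $k\le R-1-j$, the arrays $\Phi_j$ and $\mathcal U$ agree. By the claim, $\mathcal U=O(\epsilon)$. Hence the test entry of $\Phi_j$ equals $\epsilon(1+O(\epsilon))$, which is nonzero for small $\epsilon>0$. ∎

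*Proof of Theorem 2.3.* The array $\mathcal Z_0=\mathcal X$ is regular for the single rank $R$, because its residual is zero. The solution of (1.2) is almost surely unique. The event $\rho=\sigma\|\mathcal E\|>\rho_0$ has probability $O(e^{-c/\sigma^2})$ and can be ignored.

(a) Put $P_A=\Pr(\Lambda\mathcal E\in\mathscr K_A)$. These numbers are positive and sum to one, because $\Lambda$ is onto. The margin condition of Lemma 3.3 can fail only if

$$|\ell(\mathcal E)|\le C\sigma^{1/2}\|\mathcal E\|^{3/2}$$

for one of finitely many nonzero linear forms $\ell$. The direction $\mathcal E/\|\mathcal E\|$ is uniform on the sphere and independent of $\|\mathcal E\|$, and $\ell(\mathcal E/\|\mathcal E\|)$ has a bounded density. So the failure has probability $O(\sigma^{1/2})$.

If only block $j$ has size at least two, then $\bar u_{j2}>0$ exactly when $(\Psi z)_{j2}>0$. This is a half-space, and it has probability $1/2$.

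(b) We now use as coordinates the vector $q\in\mathbb R^R$ of nonleading coefficients of the factors $p_j$, including those of degree one. Let $F(q,\mathcal Z)$ be the minimum of $\|\mathcal Z-\mathcal Y\|^2$ over the corresponding local fiber of $\pi$. As before, $F$ is analytic and strongly convex in $q$, and the derivative of $\nabla_qF$ with respect to $\mathcal Z$ is onto.

There are finitely many ways to subdivide the blocks, so fix one. Write $p_j=\prod_i(t-x_i)^{\mu_i}$, where $i$ runs over the $m_j$ groups arising from block $j$. This defines $q(x)$ for $x\in\mathbb R^{m'}$, with $m'=\sum m_j$.

Put $f_j=\prod_i(t-x_i)$ and $r_j=p_j/f_j$. Then $\partial p_j/\partial x_i=-\mu_i\,r_jf_j/(t-x_i)$. So the Jacobian matrix of $q(x)$ factors as $\mathbf V=\mathbf V_0\mathbf B$. The columns of $\mathbf V_0$ are the polynomials $r_jt^k$ with $0\le k<m_j$, and they are independent for all $x$. The square matrix $\mathbf B$ satisfies

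$$|\det\mathbf B|=\prod_i\mu_i\cdot\Delta(x),$$

where $\Delta(x)$ is the product of $|x_i-x_l|$ over the pairs $i<l$ arising from the same block.

Suppose that the solution for $\mathcal Z$ is given by $x$ with distinct entries. Stationarity in $x$ means that

$$\psi(x,\mathcal Z):=\mathbf V_0^T\nabla_qF(q(x),\mathcal Z)=0.\tag{A.5}$$

The Hessian $\mathbf H$ of $x\mapsto F(q(x),\mathcal Z)$ is positive semidefinite, and equals $\mathbf B^T\partial_x\psi$. Its entries are also given by

$$\mathbf H_{il}=(\mathbf V^T\nabla_q^2F\,\mathbf V)_{il}+\nabla_qF\cdot\partial_i\partial_lq .$$

The last term vanishes for $i\ne l$. Indeed, $\partial_i\partial_lq$ is either zero or, by partial fractions, a combination of $\partial_iq$ and $\partial_lq$. For $i=l$, the term is zero if $\mu_i=1$, and otherwise it equals

$$\mu_i(\mu_i-1)\,\nabla_qF\cdot\frac{p_j}{(t-x_i)^2}.$$

This is nonpositive by minimality, because $p_j-\epsilon\,p_j/(t-x_i)^2$ is hyperbolic for $\epsilon>0$. Hence $0\preceq\mathbf H\preceq\mathbf V^T\nabla_q^2F\,\mathbf V$. It follows that $\det\mathbf H\le C\Delta(x)^2$, and therefore

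$$|\det\partial_x\psi|\le C\Delta(x).\tag{A.6}$$

The map $\psi$ is analytic also where entries of $x$ coincide. At $\mathcal Z=\mathcal X$ and $x_i=c_j$, it vanishes and its derivative in $\mathcal Z$ is onto. So there are linear coordinates $\mathcal Z-\mathcal X=(a,b)$, with $a\in\mathbb R^{m'}$, in which (A.5) is locally equivalent to $a=a(x,b)$. By (A.6), $|\det\partial_xa|\le C\Delta(x)$ at the points that come from solutions.

If $\|\mathcal Z-\mathcal X\|\le\rho$, then $q$ is within $C\rho$ of its value at $\mathcal X$. The mean of the roots in block $j$ is then within $C\rho$ of $c_j$, and their differences are at most $C\rho^{1/2}$. Apply the area formula to $(x,b)\mapsto(a(x,b),b)$. The arrays in the ball of radius $\rho$ that have the given subdivision occupy a volume of at most

$$C\rho^{IJK-m'}\prod_j\rho^{\,1+(m_j-1)/2+m_j(m_j-1)/4}=C\rho^{IJK+e}.$$

Summing the Gaussian density over the shells $(l-1)\sigma\le\|\mathcal Z-\mathcal X\|\le l\sigma$ bounds the probability by

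$$C\sigma^e\sum_{l\ge1}l^{IJK+e}\exp\!\big(-(l-1)^2/2\big)=O(\sigma^e).$$

(c) By Lemma 3.1(c), problem (1.1) has a solution exactly when all blocks split completely. So the upper bound is (b) with $m_j=d_j$.

For the lower bound, fix a small bounded open set of vectors $u$ for which all roots are real and simple. Dilate it by $u_{jk}\mapsto\sigma^{k/2}u_{jk}$. The resulting set $U_\sigma$ still consists of such vectors. It lies in a ball of radius $c\sigma$, with $c$ as small as we wish, and its volume is a constant times $\sigma^{\sum_{j,k}k/2}$.

If $\hat u_R(\mathcal Z)\in U_\sigma$, then $\hat{\mathcal Y}_R(\mathcal Z)$ solves (1.1). Since $\hat u_R$ is a submersion, the arrays with $\|\mathcal Z-\mathcal X\|\le\sigma$ and $\hat u_R(\mathcal Z)\in U_\sigma$ have volume at least

$$c\,\sigma^{IJK+\sum_{j,k}(k/2-1)}.$$

The Gaussian density on this ball is at least $c\sigma^{-IJK}$. Finally, $\sum_{k=2}^{d_j}(k/2-1)=(d_j-1)(d_j-2)/4$. ∎

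## REFERENCES

[1] V. I. Arnold, *On matrices depending on parameters*, Russian Math. Surveys, 26 (1971), pp. 29–43.

[2] V. I. Arnold, *Hyperbolic polynomials and Vandermonde mappings*, Funct. Anal. Appl., 20 (1986), pp. 125–127.

[3] H. Chernoff, *On the distribution of the likelihood ratio*, Ann. Math. Statist., 25 (1954), pp. 573–578.

[4] V. de Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1084–1127.

[5] E. Evert and L. De Lathauwer, *Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor*, SIAM J. Matrix Anal. Appl., 43 (2022), pp. 328–369.

[6] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[7] W. P. Krijnen, T. K. Dijkstra, and A. Stegeman, *On the non-existence of optimal solutions and the occurrence of "degeneracy" in the Candecomp/Parafac model*, Psychometrika, 73 (2008), pp. 431–439.

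[8] J. B. Kruskal, *Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics*, Linear Algebra Appl., 18 (1977), pp. 95–138.

[9] J. M. Landsberg and M. Michałek, *Abelian tensors*, J. Math. Pures Appl., 108 (2017), pp. 333–371.

[10] V. Noferini and F. Poloni, *Nearest Ω-stable matrix via Riemannian optimization*, arXiv:2002.07052.

[11] A. Stegeman, *Degeneracy in Candecomp/Parafac explained for p × p × 2 arrays of rank p + 1 or higher*, Psychometrika, 71 (2006), pp. 483–501.

[12] A. Stegeman, *Candecomp/Parafac: From diverging components to a decomposition in block terms*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 291–316.

[13] A. Stegeman, *A three-way Jordan canonical form as limit of low-rank tensor approximations*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 624–650.

[14] A. Stegeman, *On the (non)existence of best low-rank approximations of generic I × J × 2 arrays*, arXiv:1309.5727.

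[15] A. Stegeman and P. Comon, *Subtracting a best rank-1 approximation may increase tensor rank*, Linear Algebra Appl., 433 (2010), pp. 1276–1300.

[16] A. Stegeman and L. De Lathauwer, *Are diverging CP components always nearly proportional?*, arXiv:1110.1988.

[17] V. Strassen, *Rank and optimal computation of generic tensors*, Linear Algebra Appl., 52/53 (1983), pp. 645–685.

[18] N. Vannieuwenhoven, J. Nicaise, R. Vandebril, and K. Meerbergen, *On generic nonexistence of the Schmidt–Eckart–Young decomposition for complex tensors*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 886–903.

[19] J. E. Wilkins, Jr., *A note on skewness and kurtosis*, Ann. Math. Statist., 15 (1944), pp. 333–335.
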